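\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,bm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bn}{\bm{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ho}{H^1_0(\Omega)}
\newcommand{\Ht}{{H^2(\Omega)}}
\newcommand{\trinorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}

\title[A Short Proof of a DG Error Estimate in Optimal Control]
{A short proof of the error estimate for an upwind discontinuous Galerkin
discretization of a convection-dominated optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


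\begin{abstract}
Liu and Simoncini proved an error estimate, explicit in the diffusion parameter
$\eps$ and the regularization parameter $\beta$, for a piecewise linear upwind
discontinuous Galerkin discretization of an elliptic distributed control problem
on a convex polygon. We give a simpler, self-contained proof. The state $y$ and
the adjoint state $p$ are combined into one complex unknown $p+iy$. Convection
acts only on its conjugate and drops out of the energy identity, and a single
residual estimate completes the argument. No inf-sup condition or auxiliary norm
is used. We assume a shape regular mesh, a sufficiently large penalty parameter,
and upwinding on the whole inflow boundary. An example shows that the last
assumption cannot simply be dropped. The proof also allows the effective reaction
coefficient to be merely nonnegative.
\end{abstract}

\maketitle

\section{Introduction}

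This paper concerns distributed control of a convection-diffusion-reaction
equation. Given a bounded convex polygon $\Omega\subset\mathbb{R}^2$, a target
$y_d\in L_2(\Omega)$ and a number $\beta>0$, one minimizes
\begin{equation}\label{eq:cost}
  \frac12\|y-y_d\|^2+\frac{\beta}{2}\|u\|^2
\end{equation}
over the pairs $(y,u)\in\Ho\times L_2(\Omega)$ that satisfy
\begin{equation}\label{eq:state}
  a(y,v):=\eps(\nabla y,\nabla v)+(\bz\cdot\nabla y+\gamma y,v)=(u,v)
  \qquad\forall v\in\Ho.
\end{equation}
Here $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(\Omega)$. The coefficients are
$\eps>0$, $\bz\in[W^{1,\infty}(\Omega)]^2$ and $\gamma\in L_\infty(\Omega)$, and
the effective reaction coefficient $\mu$ is required to satisfy
\begin{equation}\label{eq:mu}
  \mu:=\gamma-\tfrac12\nabla\cdot\bz\ge\gamma_0\ge0\quad\text{a.e.\ in }\Omega
\end{equation}
for a constant $\gamma_0$. We write $\|\bz\|_{0,\infty}$ and $|\bz|_{1,\infty}$
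for the $L_\infty$ norms of $\bz$ and $\nabla\bz$, and set
\[
  \tau_c^{-1}=\max(\|\gamma\|_\infty,|\bz|_{1,\infty}).
\]
The value $\tau_c^{-1}=0$ is allowed.

Let $(y_*,u_*)$ be the minimizer and $p_*=-\beta u_*$ the adjoint state
(cf.\ \cite{Tro}). In the scaled variables $p=\beta^{-\frac14}p_*$ and
$y=\beta^{\frac14}y_*$ of \cite{BLS,LS}, the optimality system reads
\begin{subequations}\label{eq:sys}
\begin{alignat}{2}
  \beta^{\frac12}a(q,p)-(y,q)&=(f,q)&\qquad&\forall q\in\Ho,\\
  (p,z)+\beta^{\frac12}a(y,z)&=(g,z)&&\forall z\in\Ho,
\end{alignat}
\end{subequations}
with $f=-\beta^{\frac14}y_d$ and $g=0$. As in \cite{LS}, we treat \eqref{eq:sys}
for arbitrary $f,g\in L_2(\Omega)$.

\subsection{Difficulties in the error analysis for \eqref{eq:sys}}

The two equations in \eqref{eq:sys} are coupled, they transport in opposite
directions, and convection cannot be controlled by diffusion when $\eps$ is small.
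Upwind discontinuous Galerkin (DG) methods for this system were analyzed in
\cite{Ley,LH}. The global estimates in \cite{Ley} pass through intermediate
problems that separate the state from the adjoint state.

The shortest earlier analysis known to us is that of Liu and Simoncini
\cite[Theorem~4.1]{LS}. For piecewise linear elements on quasi-uniform meshes,
with $\gamma\ge0$ and $\gamma_0>0$, they obtain
\begin{equation}\label{eq:LS}
  \trinorm{p-p_h}+\trinorm{y-y_h}
  \lesssim C_\dagger\big(\beta^{\frac14}\rho_h+h^2\big)
  \big(\|p\|_\Ht+\|y\|_\Ht\big),
\end{equation}
where $\trinorm{\cdot}$ is the norm in \eqref{eq:norms} below and
\begin{equation}\label{eq:rho}
  \rho_h=\big(\eps^{\frac12}+\|\bz\|_{0,\infty}^{\frac12}h^{\frac12}
  +\tau_c^{-\frac12}h\big)h,
  \qquad C_\dagger=1+\frac{1}{\min(1,\gamma_0\tau_c)}.
\end{equation}
Their proof combines an inf-sup condition in the manner of \cite{BLS} with
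continuity estimates in three auxiliary norms. It quotes the coercivity and the
consistency of the DG forms, and it needs two boundedness results for the
convection term, one for each direction of transport. The first is
\cite[Lemma~2.30]{DE}, and the second is obtained by repeating the technique of
that lemma \cite[Remark~3.1]{LS}. The recent analysis of a dual-wind DG method in
\cite{BLLZ} follows the same plan.

\subsection{Complex forms of optimality systems}

When the state operator is symmetric, \eqref{eq:sys} is the real form of a
complex linear equation. This is well known in the design of solvers; see, for
instance, \cite{BBCW}, and \cite{CFMS} for a related complex factorization. With
convection present, $p+iy$ no longer satisfies a complex linear equation. It does
satisfy
\[
  S\phi-K\bar\phi+i\beta^{-\frac12}\phi=\beta^{-\frac12}(f+ig),
  \qquad \phi=p+iy,
\]
where $S$ and $K$ are the symmetric and skew-symmetric parts of the state
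operator. If we multiply by $\bar\phi$ and integrate, the term with $K$ vanishes.
The real part of the remaining left-hand side is the energy of $\phi$, and its
imaginary part is $\beta^{-\frac12}\|\phi\|^2$.

\medskip
Our contribution is a proof of \eqref{eq:LS} built on the observation that the
upwind DG method has exactly this structure. One application of the divergence
theorem shows that the centered part of the discrete convection form is
skew-symmetric. This fact replaces the coercivity lemma for convection, the check
of adjoint consistency, and the second boundedness result. What is left is one
equation, tested once, and one residual to estimate. The residual is estimated
directly from the definition of the scheme, without further integration by parts.
Beyond elementary analysis, we use only $H^2$ regularity on convex domains and two
scaling inequalities on a single triangle.

The result, Theorem~\ref{thm:main}, contains \eqref{eq:LS}. It needs neither
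quasi-uniformity nor $\gamma\ge0$, and it admits $\gamma_0=0$. For $\gamma_0>0$ it
also bounds the error in the unweighted energy norm, with a constant independent
of $\beta$. We take the penalty parameter sufficiently large and apply upwinding
on the whole inflow boundary. The latter convention is implicit in \cite{LS}, and
\eqref{eq:LS} can fail without it (Remark~\ref{rem:inflow} and
Example~\ref{ex:inflow}).

Several ingredients are borrowed. Writing the upwind flux as a centered flux plus
a jump penalty follows \cite{BMS}. Using the $L_2$ projection and freezing $\bz$ on
each element is the classical route to the order $h^{\frac32}$
(cf.\ \cite{BMS,DE}). The sum of the real and imaginary parts of our energy
identity is the identity obtained in \cite{BLS,LS} with the test pair
$(p-y,p+y)$; see also \cite[Remark~2.5]{GKVW}. We have not seen the equation with
the conjugate term used in an error analysis before.

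Section~\ref{sec:cont} derives the complex equation, and Section~\ref{sec:disc}
derives its discrete counterpart together with stability and consistency. The
error estimate is proved in Section~\ref{sec:conv}, and Section~\ref{sec:concl}
closes the paper.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the shape
regularity of the mesh and on the penalty parameter $\sigma$. In particular, $C$
does not depend on $h$, $\eps$, $\beta$, $\bz$ or $\gamma$.

\section{Continuous Problem}\label{sec:cont}

Let $V=\Ho\cap\Ht$ and $\lambda=\beta^{-\frac12}$, and define
\begin{equation}\label{eq:SK}
  Sw=-\eps\Delta w+\mu w,\qquad
  Kw=\bz\cdot\nabla w+\tfrac12(\nabla\cdot\bz)w .
\end{equation}
The state operator is $S+K$ and its formal adjoint is $S-K$.

\begin{lemma}\label{lem:cont}
Problem \eqref{eq:sys} has a unique solution $(p,y)\in\Ho\times\Ho$. It lies in
$V\times V$, and $\phi=p+iy$ satisfies
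\begin{equation}\label{eq:complex}
  S\phi-K\bar\phi+i\lambda\phi=\lambda(f+ig)\quad\text{a.e.\ in }\Omega.
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\Ho$ we have $a(v,v)=\eps\|\nabla v\|^2+(\mu v,v)\ge\eps\|\nabla v\|^2$.
With $(q,z)=(p,y)$, the left-hand sides of \eqref{eq:sys} add up to
$\beta^{\frac12}(a(p,p)+a(y,y))$, so the Lax--Milgram lemma gives a unique
solution. In the sense of distributions,
\[
  (S-K)p-\lambda y=\lambda f,\qquad (S+K)y+\lambda p=\lambda g.
\]
Hence $\Delta p,\Delta y\in L_2(\Omega)$. On a bounded convex domain, a function in
$\Ho$ whose Laplacian is in $L_2(\Omega)$ belongs to $\Ht$
\cite[Theorem~3.2.1.2]{Gri}. Adding $i$ times the second equation to the first
gives \eqref{eq:complex}.
\end{proof}

From now on, all bilinear forms, including $(\cdot,\cdot)$, are extended to complex
functions \emph{bilinearly, without conjugation}. Norms are computed with absolute
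values, so the squared norm of $p+iy$ is the sum of the squared norms of $p$
and~$y$.

\section{Discrete Problem}\label{sec:disc}

Let $\cT_h$ be a shape regular triangulation of $\Omega$ and $\cE_h$ the set of
all its edges. We denote by $h_T$ the diameter of a triangle $T$, by $h_e$ the
length of an edge $e$, and by $h$ the largest $h_T$. Subscripts $T$, $\partial T$
and $e$ on $(\cdot,\cdot)$ and $\|\cdot\|$ indicate the domain of integration.
Sums over $T$ and $e$ run over $\cT_h$ and $\cE_h$. Let
\[
  V_h=\{v\in L_2(\Omega;\mathbb{R}): v|_T\in\mathbb{P}_1(T)\ \ \forall T\in\cT_h\},
  \qquad W_h=V_h+iV_h,
\]
and let $\nabla_h$ be the elementwise gradient.

Each edge carries a unit normal $\bn$, which points outward on $\partial\Omega$.
We write $v^+$ for the trace from the side that $\bn$ leaves and $v^-$ for the
trace from the side that it enters. \emph{On $\partial\Omega$ we put $v^-=0$.} On
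every edge,
\[
  [v]=v^+-v^-,\qquad \{v\}=\tfrac12(v^++v^-),\qquad
  v^{\rm down}=\begin{cases}v^-&\text{where }\bz\cdot\bn\ge0,\\
                            v^+&\text{where }\bz\cdot\bn<0.\end{cases}
\]
Finally, $\partial_nv$ is the average of the two traces of $\bn\cdot\nabla v$ on an
interior edge, and the single trace on a boundary edge.

\subsection{The discontinuous Galerkin method}

The symmetric interior penalty form \cite{Arn} and the full upwind form are
\begin{align*}
  a_h^{\rm sip}(w,v)&=(\nabla_hw,\nabla_hv)
   -\sum_e\big((\partial_nw,[v])_e+(\partial_nv,[w])_e\big)
   +\sum_e\frac{\sigma}{h_e}([w],[v])_e,\\
  a_h(w,v)&=\eps a_h^{\rm sip}(w,v)+(\bz\cdot\nabla_hw+\gamma w,v)
   -\sum_e(\bz\cdot\bn\,[w],v^{\rm down})_e .
\end{align*}
The discrete solution $(p_h,y_h)\in V_h\times V_h$ is defined by
\begin{subequations}\label{eq:dg}
\begin{alignat}{2}
  \beta^{\frac12}a_h(q,p_h)-(y_h,q)&=(f,q)&\qquad&\forall q\in V_h,\label{eq:dg1}\\
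  (p_h,z)+\beta^{\frac12}a_h(y_h,z)&=(g,z)&&\forall z\in V_h.\label{eq:dg2}
\end{alignat}
\end{subequations}
Errors are measured in the norms of \cite{LS}:
\begin{equation}\label{eq:norms}
  \|v\|_{1,\eps}^2=\eps\|v\|_d^2+|v|_\zeta^2+\tau_c^{-1}\|v\|^2,\qquad
  \trinorm{v}^2=\beta^{\frac12}\|v\|_{1,\eps}^2+\|v\|^2,
\end{equation}
where
\begin{align*}
  \|v\|_d^2&=\|\nabla_hv\|^2
   +\sum_e\big(h_e^{-1}\|[v]\|_e^2+h_e\|\partial_nv\|_e^2\big),\\
  |v|_\zeta^2&=\frac12\sum_e\int_e|\bz\cdot\bn|\,\big|[v]\big|^2\,ds .
\end{align*}

\begin{remark}\label{rem:inflow}
Since $v^-=0$ on $\partial\Omega$, the boundary part of the upwind term is
$-\int_{\Gamma_-}\bz\cdot\bn\,wv\,ds$, where
$\Gamma_-=\{x\in\partial\Omega:\bz\cdot\bn<0\}$. This is the form for which
\cite{DE} proves the coercivity quoted in \cite[(3.23)]{LS}. In \cite{LS} the
integral is written as a sum over the edges contained in $\Gamma_-$. The two
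expressions agree when those edges cover $\Gamma_-$ up to a null set. For other
meshes, see Remark~\ref{rem:edgewise} and Example~\ref{ex:inflow}.
\end{remark}

We assume $\sigma\ge2C_0+1$, where
$C_0=\max_T|T|^{-1}\sum_{e\subset\partial T}h_e^2$ is bounded by shape regularity.
A function $v\in V_h$ has a piecewise constant gradient, so
$\sum_eh_e\|\partial_nv\|_e^2\le C_0\|\nabla_hv\|^2$. Young's inequality then gives
\begin{equation}\label{eq:sip}
  a_h^{\rm sip}(v,v)\ge\frac12\|\nabla_hv\|^2
  +(\sigma-2C_0)\sum_eh_e^{-1}\|[v]\|_e^2\gtrsim\|v\|_d^2
  \qquad\forall v\in V_h .
\end{equation}
Any other $\sigma$ for which $a_h^{\rm sip}(v,v)\gtrsim\|v\|_d^2$ on $V_h$ would
serve equally well.

\subsection{The splitting of $a_h(\cdot,\cdot)$}

The discrete counterparts of $S$ and $K$ are
\begin{align}
  s_h(w,v)&=\eps a_h^{\rm sip}(w,v)+(\mu w,v)
    +\frac12\sum_e(|\bz\cdot\bn|\,[w],[v])_e,\label{eq:sh}\\
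  k_h(w,v)&=\sum_T(Kw,v)_T-\sum_e(\bz\cdot\bn\,[w],\{v\})_e.\label{eq:kh}
\end{align}

\begin{lemma}\label{lem:split}
On piecewise $H^2$ functions, $a_h=s_h+k_h$, the form $s_h$ is symmetric, and the
form $k_h$ is skew-symmetric.
\end{lemma}

\begin{proof}
The splitting follows from $\gamma=\mu+\frac12\nabla\cdot\bz$ and
$\bz\cdot\bn\,v^{\rm down}=\bz\cdot\bn\,\{v\}-\frac12|\bz\cdot\bn|\,[v]$.
The symmetry of $s_h$ is evident. Since $vKw+wKv=\nabla\cdot(\bz wv)$ on each
triangle and $[w]\{v\}+\{w\}[v]=[wv]$ on each edge, the divergence theorem gives
\[
  k_h(w,v)+k_h(v,w)=\sum_T\int_T\nabla\cdot(\bz wv)\,dx
  -\sum_e\int_e\bz\cdot\bn\,[wv]\,ds=0.\qedhere
\]
\end{proof}

\subsection{The complex form and its stability}

Define
\begin{equation}\label{eq:Ah}
  \cA_h(w,v)=s_h(w,v)-k_h(\bar w,v)+i\lambda(w,v).
\end{equation}
This form is real linear in $w$ and complex linear in $v$. By
Lemma~\ref{lem:split}, $a_h(v,p_h)=s_h(p_h,v)-k_h(p_h,v)$. Take $q=z=v$ in
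\eqref{eq:dg}, add $i$ times \eqref{eq:dg2} to \eqref{eq:dg1}, and multiply by
$\lambda$. We find that \eqref{eq:dg} is equivalent to the following equation for
$\phi_h=p_h+iy_h$:
\begin{equation}\label{eq:dgcomplex}
  \cA_h(\phi_h,v)=\lambda(f+ig,v)\qquad\forall v\in W_h.
\end{equation}
(Real test functions give \eqref{eq:dg}, and complex ones follow by linearity.)

\begin{lemma}\label{lem:stab}
For all $w\in W_h$,
\begin{equation}\label{eq:stab}
  \lambda\trinorm{w}^2\lesssim C_*\,|\cA_h(w,\bar w)|,
  \qquad\text{where}\quad C_*=1+\frac{\tau_c^{-1}}{\gamma_0+\beta^{-\frac12}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $w=w_1+iw_2$ with $w_1,w_2\in V_h$. By Lemma~\ref{lem:split},
$k_h(\bar w,\bar w)=0$ and
\[
  \cA_h(w,\bar w)=s_h(w_1,w_1)+s_h(w_2,w_2)+i\lambda\|w\|^2 .
\]
Adding the real and imaginary parts and using \eqref{eq:sip} and \eqref{eq:mu},
we get
\[
  |\cA_h(w,\bar w)|\gtrsim\eps\|w\|_d^2+|w|_\zeta^2+(\gamma_0+\lambda)\|w\|^2 .
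\]
Since $C_*\ge1$ and $C_*(\gamma_0+\lambda)\ge\tau_c^{-1}+\lambda$, the right-hand
side multiplied by $C_*$ is at least
$\|w\|_{1,\eps}^2+\lambda\|w\|^2=\lambda\trinorm{w}^2$.
\end{proof}

In particular, the square linear system \eqref{eq:dg} has a trivial kernel and is
uniquely solvable.

\subsection{Consistency}

For $w\in V+iV$, all the jumps $[w]$ vanish and $\nabla w$ has a single trace on
each edge. Green's formula on each triangle gives $s_h(w,v)=(Sw,v)$ for $v\in W_h$,
and \eqref{eq:kh} reduces to $k_h(w,v)=(Kw,v)$. Comparing \eqref{eq:complex} with
\eqref{eq:dgcomplex}, we obtain
\begin{equation}\label{eq:go}
  \cA_h(\phi,v)=\cA_h(\phi_h,v)\qquad\forall v\in W_h.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

Let $\pi_h$ be the $L_2$ orthogonal projection onto $W_h$, and let
$\eta=\phi-\pi_h\phi$. On each $T\in\cT_h$ we have
\begin{gather}
  h_T\|\nabla v\|_T\lesssim\|v\|_T\qquad\forall v\in\mathbb{P}_1(T),
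  \label{eq:inverse}\\
  \|\eta\|_T+h_T\|\nabla\eta\|_T+h_T^{\frac12}\|\eta\|_{\partial T}
  +h_T^{\frac32}\|\nabla\eta\|_{\partial T}\lesssim h_T^2|\phi|_{H^2(T)} .
  \label{eq:local}
\end{gather}
Both follow by scaling from a reference triangle, where \eqref{eq:inverse} is
equivalence of norms and \eqref{eq:local} is the Bramble--Hilbert lemma with the
trace theorem (cf.\ \cite[Lemmas~1.44, 1.58 and 1.59]{DE}). Squaring
\eqref{eq:local}, summing over $T$, and using $h_e\le h_T\lesssim h_e$ for
$e\subset\partial T$, we get
\begin{equation}\label{eq:approx}
  \|\eta\|+h\|\eta\|_d+h^{\frac12}\Big(\sum_T\|\eta\|_{\partial T}^2\Big)^{\frac12}
  \lesssim h^2|\phi|_\Ht,
  \qquad\text{and hence}\qquad
  \|\eta\|_{1,\eps}\lesssim\rho_h|\phi|_\Ht .
\end{equation}

The next lemma is the only residual estimate we need.

\begin{lemma}\label{lem:res}
For all $v\in W_h$,
\begin{equation}\label{eq:res}
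  |\cA_h(\eta,v)|\lesssim\rho_h|\phi|_\Ht\|v\|_{1,\eps}.
\end{equation}
\end{lemma}

\begin{proof}
On each triangle, $\eta$ and $\bar\eta$ are orthogonal to $\mathbb{P}_1(T)$. So the
coupling term $i\lambda(\eta,v)$ vanishes, and skew-symmetry gives
\[
  \cA_h(\eta,v)=s_h(\eta,v)+k_h(v,\bar\eta).
\]
Apply the Cauchy--Schwarz inequality to each term of \eqref{eq:sh}. Since
$|\mu|\lesssim\tau_c^{-1}$, this and \eqref{eq:approx} yield
\[
  |s_h(\eta,v)|\lesssim\|\eta\|_{1,\eps}\|v\|_{1,\eps}
  \lesssim\rho_h|\phi|_\Ht\|v\|_{1,\eps}.
\]
Let $\bz_T$ be the mean of $\bz$ over $T$, so that
$|\bz-\bz_T|\lesssim\tau_c^{-1}h_T$ on $T$. The function $\bz_T\cdot\nabla v$ is
constant on $T$ and thus orthogonal to $\bar\eta$. Therefore \eqref{eq:kh} reads
\[
  k_h(v,\bar\eta)=\sum_T\big((\bz-\bz_T)\cdot\nabla v
  +\tfrac12(\nabla\cdot\bz)v,\bar\eta\big)_T
  -\sum_e(\bz\cdot\bn\,[v],\{\bar\eta\})_e .
\]
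By the Cauchy--Schwarz inequality, \eqref{eq:inverse} and \eqref{eq:approx},
\begin{align*}
  |k_h(v,\bar\eta)|
  &\lesssim\tau_c^{-1}\|v\|\,\|\eta\|
   +|v|_\zeta\,\|\bz\|_{0,\infty}^{\frac12}
   \Big(\sum_T\|\eta\|_{\partial T}^2\Big)^{\frac12}\\
  &\lesssim\big(\tau_c^{-\frac12}h^2+\|\bz\|_{0,\infty}^{\frac12}h^{\frac32}\big)
   |\phi|_\Ht\|v\|_{1,\eps}
  \le\rho_h|\phi|_\Ht\|v\|_{1,\eps}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Assume that \eqref{eq:mu} holds, that $\cT_h$ is shape regular, and that $\sigma$
is large enough for \eqref{eq:sip}. Let $(p,y)$ solve \eqref{eq:sys} and let
$(p_h,y_h)$ solve \eqref{eq:dg}. Then, with $\rho_h$ from \eqref{eq:rho} and $C_*$
from \eqref{eq:stab},
\begin{align}
  \trinorm{p-p_h}+\trinorm{y-y_h}
  &\lesssim\big(C_*\beta^{\frac14}\rho_h+h^2\big)\big(|p|_\Ht+|y|_\Ht\big),
  \label{eq:main1}\\
  \|p-p_h\|_{1,\eps}+\|y-y_h\|_{1,\eps}
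  &\lesssim C_*\rho_h\big(|p|_\Ht+|y|_\Ht\big).\label{eq:main2}
\end{align}
If $\gamma_0>0$, then $1\le C_*\le C_\dagger$, so \eqref{eq:LS} holds.
\end{theorem}

\begin{proof}
Let $\xi=\phi_h-\pi_h\phi\in W_h$. By \eqref{eq:go},
$\cA_h(\xi,\bar\xi)=\cA_h(\eta,\bar\xi)$. Lemmas~\ref{lem:stab} and~\ref{lem:res}
give
\[
  \beta^{-\frac12}\trinorm{\xi}^2\lesssim C_*|\cA_h(\eta,\bar\xi)|
  \lesssim C_*\rho_h|\phi|_\Ht\|\xi\|_{1,\eps}.
\]
Since $\|\xi\|_{1,\eps}\le\beta^{-\frac14}\trinorm{\xi}$, it follows that
\[
  \|\xi\|_{1,\eps}\le\beta^{-\frac14}\trinorm{\xi}\lesssim C_*\rho_h|\phi|_\Ht .
\]
By \eqref{eq:approx}, $\|\eta\|_{1,\eps}\lesssim\rho_h|\phi|_\Ht$ and
$\trinorm{\eta}\lesssim(\beta^{\frac14}\rho_h+h^2)|\phi|_\Ht$. The errors $p-p_h$
and $y-y_h$ are the real and imaginary parts of $\eta-\xi$, so the triangle
inequality gives \eqref{eq:main1} and \eqref{eq:main2}. Finally, for $\gamma_0>0$
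we have $C_*\le1+(\gamma_0\tau_c)^{-1}\le C_\dagger$.
\end{proof}

\begin{remark}
Dividing \eqref{eq:LS} by $\beta^{\frac14}$ bounds the error in
$\|\cdot\|_{1,\eps}$ only with an extra term $\beta^{-\frac14}h^2$. This term is
absent from \eqref{eq:main2} because the coupling drops out of the residual. The
seminorms $|p|_\Ht$ and $|y|_\Ht$ still depend on $\eps$ and $\beta$, and they are
large when layers are present.
\end{remark}

\begin{remark}
The convergence tests in \cite[Section~6]{LS} use $\gamma=0$ and a constant field
$\bz$, so that $\gamma_0=0$ and \eqref{eq:LS} does not apply.
Theorem~\ref{thm:main} covers these coefficients with $C_*=1$.
\end{remark}

We end with the boundary convention of Remark~\ref{rem:inflow}. Nothing above
depends on what follows.

\begin{remark}\label{rem:edgewise}
Suppose that the inflow term is kept only on the edges contained in $\Gamma_-$, and
that these edges leave a part $\Gamma'$ of $\Gamma_-$ uncovered. Then $a_h$ changes
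by $-\int_{\Gamma'}|\bz\cdot\bn|\,wv\,ds$. This term is symmetric, vanishes for
$w\in V$, and is bounded by $2|w|_\zeta|v|_\zeta$. If we include it in $s_h$, then
Lemma~\ref{lem:split}, \eqref{eq:go} and Lemma~\ref{lem:res} are unchanged.
Lemma~\ref{lem:stab} holds with $C_\dagger$ in place of $C_*$, provided that
$a_h(v,v)\gtrsim\min(1,\gamma_0\tau_c)\|v\|_{1,\eps}^2$ on $V_h$. So our proof gives
\eqref{eq:LS} for this variant too, whenever the coercivity on which \cite{LS}
relies is valid. Without some such condition, \eqref{eq:LS} is false for the
variant, as the next example shows.
\end{remark}

\begin{example}\label{ex:inflow}
Let $\Omega=\{|x_1|+|x_2|<1\}$ be cut into four triangles by the axes, and take
$\bz=(x_1,-x_2)$ and $\gamma=\gamma_0=1$. Then $\bz\cdot\bn$ vanishes on the
interior edges and changes sign on every boundary edge. The variant in
Remark~\ref{rem:edgewise} is therefore
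\[
  a_h(w,v)=\eps a_h^{\rm sip}(w,v)+(\bz\cdot\nabla_hw+w,v).
\]
Let $T$ be the triangle in the first quadrant, and let $z=x_1+2x_2-1$ on $T$ and
$z=0$ elsewhere. For $w\in V_h$, the restriction of $\bz\cdot\nabla w+w$ to $T$
lies in the span of $1$ and $x_1$, which is orthogonal to $z$. Hence
$a_h(w,z)=\eps a_h^{\rm sip}(w,z)$.

Take $p=0$ and a fixed $y\in C_c^\infty(T)$ with
$(\bz\cdot\nabla y+y,z)=(y,4x_2-1)\ne0$, and define $f$ and $g$ by \eqref{eq:sys}.
Then \eqref{eq:dg2} becomes
\[
  \beta^{-\frac12}(p_h,z)+\eps a_h^{\rm sip}(y_h,z)
  =-\eps(\Delta y,z)+(y,4x_2-1).
\]
If \eqref{eq:LS} held with a constant independent of $\eps$ and $\beta$, then $p_h$
and $y_h$ would stay bounded in $L_2(\Omega)$ for $\eps\le1\le\beta$. Letting
$\eps\to0$ and $\beta\to\infty$ on this fixed mesh would give $(y,4x_2-1)=0$, a
contradiction.
\end{example}

\section{Concluding Remarks}\label{sec:concl}

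The estimate \eqref{eq:LS} follows from one skew-symmetry identity, one test of a
complex equation, and one residual bound. The opposite directions of transport in
the state and adjoint equations appear only as a complex conjugation, which does
not affect any norm.

The argument uses that both coupling terms in \eqref{eq:sys} are the $L_2(\Omega)$
inner product. We make no claim for control or observation on a subdomain, or for
problems with control constraints. We also do not address local estimates away from
layers \cite{LH} or the multigrid preconditioner of \cite{LS}.

\begin{thebibliography}{99}

\bibitem{Arn}
D.~N. Arnold.
An interior penalty finite element method with discontinuous elements.
\emph{SIAM J. Numer. Anal.}, 19:742--760, 1982.

\bibitem{BBCW}
Z.-Z. Bai, M.~Benzi, F.~Chen, and Z.-Q. Wang.
Preconditioned MHSS iteration methods for a class of block two-by-two linear
systems with applications to distributed control problems.
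\emph{IMA J. Numer. Anal.}, 33:343--369, 2013.

\bibitem{BLLZ}
S.~Bommana Boyana, T.~Lewis, S.~Liu, and Y.~Zhang.
Dual-wind discontinuous Galerkin method for an elliptic optimal control problem
with a convection-dominated state equation.
arXiv:2612.27543, 2026.

\bibitem{BLS}
S.~C. Brenner, S.~Liu, and L.-Y. Sung.
Multigrid methods for saddle point problems: optimality systems.
\emph{J. Comput. Appl. Math.}, 372:112733, 2020.

\bibitem{BMS}
F.~Brezzi, L.~D. Marini, and E.~S\"uli.
Discontinuous Galerkin methods for first-order hyperbolic problems.
\emph{Math. Models Methods Appl. Sci.}, 14:1893--1903, 2004.

\bibitem{CFMS}
Y.~Choi, C.~Farhat, W.~Murray, and M.~Saunders.
A practical factorization of a Schur complement for PDE-constrained distributed
optimal control.
arXiv:1312.5653, 2013.

\bibitem{DE}
D.~A. Di~Pietro and A.~Ern.
\emph{Mathematical Aspects of Discontinuous Galerkin Methods}.
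Springer, 2012.

\bibitem{GKVW}
F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner.
Quasi-best approximation in optimization with PDE constraints.
arXiv:1904.07049, 2019.

\bibitem{Gri}
P.~Grisvard.
\emph{Elliptic Problems in Nonsmooth Domains}.
Pitman, 1985.

\bibitem{Ley}
D.~Leykekhman.
Investigation of commutative properties of discontinuous Galerkin methods in PDE
constrained optimal control problems.
\emph{J. Sci. Comput.}, 53:483--511, 2012.

\bibitem{LH}
D.~Leykekhman and M.~Heinkenschloss.
Local error analysis of discontinuous Galerkin methods for advection-dominated
elliptic linear-quadratic optimal control problems.
\emph{SIAM J. Numer. Anal.}, 50:2012--2038, 2012.

\bibitem{LS}
S.~Liu and V.~Simoncini.
Multigrid preconditioning for discontinuous Galerkin discretizations of an elliptic
optimal control problem with a convection-dominated state equation.
arXiv:2406.09276, 2024.

\bibitem{Tro}
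F.~Tr\"oltzsch.
\emph{Optimal Control of Partial Differential Equations: Theory, Methods and
Applications}.
American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
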